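# A Maximum Principle for Modular Geometric Control of Tree-Structured Robotic Manipulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular geometric control gives each link of a manipulator its own pose controller on $SE(3)$ and seeks to deduce the stability of the robot from that of its links. This paper shows that the deduction can fail when link errors are added, and that it succeeds when their maximum is taken. The setting is a fully actuated kinematic tree without joint limits, following a bounded feasible motion. For an explicit error function, the largest link error has a descent direction at every configuration other than the target, provided no link is exactly half a turn from its desired attitude. This maximum principle yields one model-free link controller that works on every such manipulator, from every such configuration. All links remain in a prescribed envelope that is independent of their number, geometry and inertia. The envelope may decay exponentially to zero. The feedback gain then grows, but the torques remain bounded, by a constant that depends on the manipulator and the initial state. Without disturbances, an adaptive version achieves asymptotic tracking with bounded gains, using known upper bounds on the inertias, one outward recursion and one shared scalar. Conversely, identical link controllers that are bounded near the target and robustly stabilize a single link are trapped on a sufficiently long revolute chain, from arbitrarily small initial errors. This applies to the nominal controller simulated by Hejrati et al. Weighted sums of the link errors avoid traps on all serial chains only if the weights decay exponentially.

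## 1. INTRODUCTION

A robotic manipulator is assembled from rigid links, and it is natural to ask whether its controller can be assembled in the same way. Ideally, a control module would be designed once for a single link, and copies of it would stabilize any robot built from such links. This would be most valuable for reconfigurable and hyper-redundant robots, whose size and geometry are not fixed in advance.

Global tracking for a given manipulator is classical in joint coordinates [2]. Geometric control instead measures errors on $SE(3)$, for a free body [3] or for an end-effector [4]. The distinction matters for long chains. Section 5 exhibits a chain whose links all start arbitrarily close to their targets, but on which straight-line decay of the joint errors swings some link through a right angle.

Modularity has been developed most systematically in virtual decomposition control (VDC) [5, 6]. Required link velocities are generated from required joint velocities, module Lyapunov functions are added, and the virtual power flows between modules cancel. Other modular designs superpose impedances [7] or exploit the graph structure of planar trees of point masses [8]. Hejrati, Barjini, Alcan and Mattila [1] proposed to combine the modular and geometric viewpoints by generating the required twist of each link from that link's own pose error. Summation of link energies has since been used for flexible chains as well [9].

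The proposal of [1] raises a difficulty that is absent from VDC. Twists chosen independently by two adjacent links need not be compatible with the joint between them, and then the virtual power flows need not cancel. A chain with $n$ actuators has been given $6n$ error coordinates, and its links can work against each other. We show that this causes actual failure of convergence.

Our remedy uses a barrier feedback of the kind found in funnel and prescribed performance control [10–12], including funnels that shrink to zero [13]. Related designs on $SE(3)$ treat formations of separately actuated bodies and constrain their relative poses [14]. For coupled constraints, the designs of [15, 16] assume that a consolidated constraint function has no spurious critical points. The central step here is to prove a property of this type for all kinematic trees. Maxima of subsystem Lyapunov functions are familiar from small-gain theory [17], but the present result needs no small-gain condition.

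The contributions are the following. The control results concern fully actuated trees without joint limits and bounded feasible desired motions.

- **A maximum principle.** For an explicit error function, the worst link error has no critical point other than the target, as long as no link is half a turn from its desired attitude. Kinematic singularities are allowed (Theorem 1).
- **A universal link controller.** Identical model-free modules keep every link in a prescribed envelope, for arbitrary positive gains and from almost every initial state. The envelope is independent of the manipulator. The torques are bounded even when the envelope closes exponentially and the gain diverges (Theorem 2).
- **Exact tracking with bounded gains.** Without disturbances, convergence is exponential for known inertias once the gain exceeds a manipulator-dependent threshold. For unknown inertias with known upper bounds, a self-tuning controller with additional communication converges asymptotically (Theorem 3).
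- **Obstructions.** No bounded, robustly stabilizing link module works on all chains (Theorem 4). For weighted sums of link errors on a bounded error range, exponential decay of the weights is necessary to exclude traps on all serial chains, and fast enough geometric decay is sufficient (Theorem 5).

Section 2 sets up the geometry and proves the maximum principle. Sections 3 and 4 treat the model-free and adaptive controllers. Section 5 compares designs analytically on a benchmark chain, and Section 6 concludes.

## 2. Mathematical Preliminaries

### 2.1. Notation and Geometric Preliminaries

Fix an inertial frame and a unit of length. A pose is written $E=(R,p)\in SE(3)$, and a twist is written $\zeta=(\omega,v)\in\mathbb R^6\simeq\mathfrak{se}(3)$. Norms are Euclidean, and $\hat\omega x=\omega\times x$. The letters $c$ and $C$ denote positive constants that may change from line to line.

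Let $\mathcal U=\{(R,p):\operatorname{tr}R>-1\}$. This is the set of poses with rotation angle $\phi<\pi$, on which the logarithmic error of [1] is defined.

**Definition 1.** The link error function on $\mathcal U$ is

$$
\Psi(E)=\frac{3-\operatorname{tr}R+|p|^2}{1+\operatorname{tr}R}
=\tan^2\frac\phi2+\frac{|p|^2}{4\cos^2(\phi/2)}. \tag{1}
$$

Its gradient, defined by $\nabla\Psi(E)\cdot\zeta=\frac{d}{ds}\Psi(\exp(s\zeta)E)|_{s=0}$, is

$$
\nabla\Psi(E)=\frac1{1+\operatorname{tr}R}
\begin{bmatrix}(1+\Psi)(R-R^\top)^\vee\\ 2p\end{bmatrix}.
$$

The sublevel sets of $\Psi$ are compact subsets of $\mathcal U$. The pose $E$ displaces a point $x$ by at most $2\sqrt{\Psi(E)(1+|x|^2)}$. Near the identity,

$$
\Psi(\exp\eta)=\tfrac14|\eta|^2+O(|\eta|^3),\qquad
\nabla\Psi(\exp\eta)=\tfrac12\eta+O(|\eta|^2). \tag{2}
$$

The rotational term in (1) is the Cayley–Rodrigues potential of attitude control [18]. The full function is the squared norm in an affine chart of Study's dual-quaternion model, in which revolute and prismatic motions are straight lines [19]. Screw motions are not the geodesics of any Riemannian metric [20]. Nevertheless, $\Psi$ is unimodal along all of them.

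**Lemma 1.** *Let $\zeta=(\omega,v)\ne0$, and suppose that $E(s)=\exp(s\zeta)E(0)$ lies in $\mathcal U$ for $0\le s\le1$. Put $\Phi(s)=\Psi(E(s))$ and $m=\max\{\Phi(0),\Phi(1)\}$.*

*(a) $\Phi(s)\le m$ on $[0,1]$.*

*(b) If $\Phi(1)\ge\Phi(0)$, then*

$$
\nabla\Psi(E(1))\cdot\zeta>\frac{\Phi(1)-\Phi(0)}{1+\Phi(1)}\ge0 .
$$

*(c) $|\omega|\le4\arctan\sqrt m<2\pi$ and $|\zeta|\le C\sqrt m$, where $C$ depends only on an upper bound for $m$.*

**Proof.** Put $q=\cos(\phi/2)$ and $f=(1+|p|^2/4)^{1/2}$, so that $G:=\sqrt{1+\Phi}=f/q$. Since $q$ is the scalar part of a uniformly rotating unit quaternion, $q''=-\frac14|\omega|^2q$.

From $p'=\hat\omega p+v$ we get $p''=\hat\omega p'$. Hence $u=\frac12e^{-s\hat\omega/2}p$ satisfies $u''=\frac14\hat\omega^2u$, and $f^2=1+|u|^2$. The Cauchy–Schwarz inequality gives

$$
f''=\frac{|u'|^2+u\cdot u''}{f}-\frac{(u\cdot u')^2}{f^3}
\ge\frac{|u'|^2}{f^3}-\frac{|\omega|^2|u|^2}{4f}.
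$$

Therefore

$$
(q^2G')'=q\Big(f''+\tfrac14|\omega|^2f\Big)
\ge q\Big(\frac{|u'|^2}{f^3}+\frac{|\omega|^2}{4f}\Big)>0,
$$

where we use $u'=v/2\neq0$ if $\omega=0$. Thus $q^2G'$ is strictly increasing, which proves (a).

If $G(1)\ge G(0)$, it follows that $G'(1)>0$. Since $1\le q^{-2}\le1+m$,

$$
G(1)-G(0)=\int_0^1q^{-2}\,(q^2G')\,ds<(1+m)\,G'(1).
$$

Multiplying by $G(1)+G(0)\le2G(1)$ gives (b).

For (c), write $q=A\cos(|\omega|s/2-s_0)$ with $0<A\le1$. The bound $q\ge(1+m)^{-1/2}$ confines the phase to an interval of length $2\arctan\sqrt m$, which bounds $|\omega|$. The translation part of $\exp\zeta=E(1)E(0)^{-1}$ has norm at most $|p(0)|+|p(1)|\le4\sqrt m$. It also equals $\int_0^1e^{s\hat\omega}v\,ds$, whose norm is at least $|v|\sin(|\omega|/2)/(|\omega|/2)$. This bounds $|v|$. ∎

### 2.2. Manipulator Kinematics

The links $1,\dots,n$ form a tree. Link $i$ has parent $\pi(i)<i$, and the index $0$ denotes the ground. The link poses are

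$$
T_0=I,\qquad T_i=T_{\pi(i)}A_ig_i,\qquad g_i\in H_i .
$$

Here $A_i\in SE(3)$ is constant, and $H_i$ is the motion group of a revolute, prismatic, cylindrical, planar, spherical or free joint. Its Lie algebra is $\mathfrak h_i$.

**Assumption 1.** All joints are fully actuated, and there are no joint limits or collisions. The desired motion $r(t)=(g_1^d,\dots,g_n^d)$ is $C^2$, stays in a compact set $\mathcal Q$, and has bounded velocity and acceleration.

Let $T_i^d$ be the desired link poses, and let $\mathscr V_i$ and $\mathscr V_i^d$ be the actual and desired body twists. We use the right-invariant errors

$$
E_i=T_i(T_i^d)^{-1},\qquad
W_i=(\dot E_iE_i^{-1})^\vee=\mathrm{Ad}_{T_i}(\mathscr V_i-\mathscr V_i^d),
$$

and we write

$$
\Psi_i=\Psi(E_i),\qquad \mu=\max_i\Psi_i .
$$

A configuration is *admissible* if every $E_i$ lies in $\mathcal U$. The inadmissible configurations form a proper analytic subset and so have measure zero.

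Define joint errors $\delta_i\in\mathfrak h_i$ by $g_i=g_i^d\exp\delta_i$. Then $T_i=E_{\pi(i)}T_i^d\exp\delta_i$, and hence

$$
E_i=\exp(\zeta_i)E_{\pi(i)},\qquad \zeta_i=\mathrm{Ad}_{T_i}\delta_i,\qquad E_0=I. \tag{3}
$$

Let $\mathcal D$ be the open set of pairs $(\delta,r)$ for which all the arcs $\exp(s\zeta_i)E_{\pi(i)}$, $0\le s\le1$, lie in $\mathcal U$.

**Lemma 2.** *(a) Every admissible configuration is represented by some $\delta$ with $(\delta,r)\in\mathcal D$. On $\mathcal D$, the variable $\delta$ is a local coordinate for the configuration.*

*(b) For each $\bar\mu>0$, the set $\{(\delta,r)\in\mathcal D: r\in\mathcal Q,\ \mu\le\bar\mu\}$ is compact, and $c|\delta|^2\le\mu\le C|\delta|^2$ on it.*

**Proof.** If $(g_i^d)^{-1}g_i$ is a translation, take $\delta_i$ to be that translation. The attitude is then constant along the arc.

Otherwise $(g_i^d)^{-1}g_i$ is a screw displacement through an angle $\vartheta\in(0,2\pi)$. For each listed joint type it has two logarithms in $\mathfrak h_i$ with the same axis and with angles $\vartheta$ and $\vartheta-2\pi$. The two corresponding arcs together make one full turn. Along this turn the scalar part of the quaternion vanishes exactly once, and it does not vanish at the ends of either arc. One of the arcs therefore lies in $\mathcal U$.

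By Lemma 1(c), the rotational part of $\delta_i$ has norm less than $2\pi$ on $\mathcal D$, so $\exp$ is a local diffeomorphism at $\delta_i$. This proves (a).

On the set in (b), Lemma 1(a) confines all arcs to the compact set $\{\Psi\le\bar\mu\}$, so the set is closed. Lemma 1(c) gives $|\delta|\le C\sqrt\mu$, and hence compactness. The upper bound on $\mu$ follows from (2). ∎

### 2.3. Manipulator Dynamics

Module $i$ commands a body wrench $F_i$. As in [1, 5], the joint torques are obtained from the inward recursion

$$
F_i^r=F_i+\sum_{k:\,\pi(k)=i}\mathrm{Ad}^\top_{T_k^{-1}T_i}F_k^r,\qquad
\tau_i=F_i^r\big|_{\mathfrak h_i}. \tag{4}
$$

For a joint with a single screw axis $\xi_i$, this reads $\tau_i=\xi_i^\top F_i^r$. Recursion (4) is dual to the propagation of twists, so the torques do the same virtual work as the wrenches $F_i$.

Put $J_i=\partial\mathscr V_i/\partial\dot\delta$ and $S_i=\mathrm{Ad}_{T_i}J_i$. D'Alembert's principle gives

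$$
\sum_iJ_i^\top\Big[M_i(\dot{\mathscr V}_i-\mathscr G_i)-\mathrm{ad}^\top_{\mathscr V_i}M_i\mathscr V_i-F_i-D_i\Big]=0 .
$$

Here $M_i\succ0$ is the spatial inertia, $\mathscr G_i$ is the gravitational acceleration in the body frame, and $D_i(t)$ is a bounded continuous disturbance.

Let $F_i^d=M_i(\dot{\mathscr V}_i^d-\mathscr G_i^d)-\mathrm{ad}^\top_{\mathscr V_i^d}M_i\mathscr V_i^d$ and $\mathcal M=\sum_iJ_i^\top M_iJ_i$. The difference $\mathscr V_i-J_i\dot\delta$ is a smooth function of $(\delta,r,\dot r)$ that equals $\mathscr V_i^d$ at $\delta=0$. Therefore, uniformly in time and on compact subsets of $\mathcal D$,

$$
\mathcal M\ddot\delta=\sum_iJ_i^\top(F_i+D_i-F_i^d)+O(|\delta|+|\dot\delta|+|\dot\delta|^2), \tag{5}
$$

with $cI\preceq\mathcal M\preceq CI$ and $\|\dot{\mathcal M}\|\le C(1+|\dot\delta|)$.

The matrix $S_i$ is the right-trivialized derivative of $E_i$ with respect to $\delta$, and $E_i=I$ at $\delta=0$. Together with (2) and Lemma 2(a), this gives, with the same uniformity,

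$$
\begin{aligned}
W_i&=S_i\dot\delta+O(|\delta|), & \partial_\delta\Psi_i&=S_i^\top\nabla\Psi(E_i),\\
S_i\delta&=2\nabla\Psi(E_i)+O(|\delta|^2),\qquad & \textstyle\sum_iS_i^\top S_i&\succeq cI .
\end{aligned} \tag{6}
$$

### 2.4. Stability Criterion of the Assembled System

The following result takes the place of the summation of module energies. It says that the links with the largest error never obstruct one another.

**Theorem 1 (maximum principle).** *Let $(\delta,r)\in\mathcal D$ with $\mu>0$. There is a joint velocity $X$ such that*

$$
\partial_\delta\Psi_i\cdot X=-1\qquad\text{for every link } i \text{ with }\Psi_i=\mu .
$$

*In particular, the target is the only admissible local minimum of $\mu$.*

**Proof.** We seek $X=(c_1\delta_1,\dots,c_n\delta_n)$ with real coefficients $c_j$. Scaling $\delta_j$ moves link $j$ and all its descendants with the spatial twist $\zeta_j$. Hence

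$$
\partial_\delta\Psi_i\cdot X=\sum_jc_j\,\nabla\Psi(E_i)\cdot\zeta_j, \tag{7}
$$

where $j$ runs over $i$ and its ancestors. We choose the coefficients from the ground outward.

If $\Psi_i<\mu$, set $c_i=0$.

If $\Psi_i=\mu$ and $\delta_i\ne0$, then $\Psi_i\ge\Psi_{\pi(i)}$. By (3) and Lemma 1(b), the coefficient of $c_i$ in (7) is positive. We choose $c_i$ so that (7) equals $-1$.

If $\Psi_i=\mu$ and $\delta_i=0$, then $E_i=E_{\pi(i)}$, and this equality persists in the direction $X$. The parent also attains the maximum, and it is not the ground because $\mu>0$. Link $i$ therefore inherits the derivative $-1$ from its parent. ∎

**Remark 1.** The last case is the reason for using right-invariant errors. When $\delta_i=0$, the body errors $(T^d)^{-1}T$ of link $i$ and its parent are only conjugate, and their sizes can differ by a lever arm.

To let the envelope shrink to zero, we need Theorem 1 uniformly over all scales. Define

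$$
h_i(y,\psi,r)=\psi^{-2}\,\Psi_i(\psi y,r).
$$

Since $\Psi_i$ vanishes to second order at $\delta=0$, the function $h_i$ extends smoothly across $\psi=0$, where it equals $\frac14|S_i(0,r)y|^2$. For $\bar\psi>0$, let

$$
\mathcal K=\{(y,\psi,r):0\le\psi\le\bar\psi,\ r\in\mathcal Q,\ (\psi y,r)\in\mathcal D,\ \max_ih_i\le1\}.
$$

This set is compact by Lemma 2(b) and (6).

**Lemma 3.** *For every $A>0$ there are a smooth function $X(y,\psi,r)$, defined near $\mathcal K$, and a constant $C$ such that*

$$
\partial_yh_i\cdot X\le-A+C(1-h_i)\qquad\text{on }\mathcal K,\text{ for all }i. \tag{8}
$$

**Proof.** At each point of $\mathcal K$ there is a vector $X$ with $\partial_yh_i\cdot X<-A$ for all $i$ such that $h_i=1$. If there is no such $i$, take $X=0$. Otherwise take a large multiple of the vector from Theorem 1 when $\psi>0$, and a large multiple of $-y$ when $\psi=0$.

For large $C$, inequality (8) then holds strictly at that point for all $i$, and so it holds nearby. Cover $\mathcal K$ by finitely many such neighborhoods, take the largest $C$, and combine the vectors with a partition of unity. ∎

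## 3. Universal Modular Geometric Control

Choose gains $k_p,k_v>0$ and a nondecreasing $C^1$ function $\varphi$ such that

$$
\varphi(t)>0\quad(t>0),\qquad \dot\varphi\le\lambda(1+\varphi) \tag{9}
$$

for some $\lambda>0$. Every link uses the same law,

$$
F_i=\hat F_i-\mathrm{Ad}_{T_i}^\top\Big[k_v\big(\varphi+|W_i|^2\big)W_i+\frac{k_p\,\varphi}{1-\varphi^2\Psi(E_i)}\,\nabla\Psi(E_i)\Big]. \tag{10}
$$

The feedforward $\hat F_i$ is any bounded continuous signal and may be zero. The feedback depends only on time and on the actual and desired pose and twist of link $i$. The structure of the robot enters only through (4).

**Theorem 2.** *Consider any manipulator and desired motion satisfying Assumption 1, under the control (4), (9), (10). Let the initial velocity be arbitrary, and let the initial configuration be admissible with $\varphi(0)^2\mu(0)<1$.*

*(a) The solution exists for all $t\ge0$ and satisfies*

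$$
\sup_{t\ge0}\ \varphi(t)^2\max_i\Psi(E_i(t))<1. \tag{11}
$$

*The signals $\varphi W_i$ and the joint torques are bounded.*

*(b) If $\varphi(t)\ge1$ for large $t$, then $(1-\varphi^2\mu)^{-1}$ and $\varphi(|\delta|+|\dot\delta|)$ are ultimately bounded. The ultimate bound is independent of the initial state, and it depends on $\varphi$ and $\hat F_i$ only through $\lambda$ and a bound on $|\hat F_i|$.*

**Proof.** The solution exists on some interval $[0,t_0]$ with $t_0>0$. We work for $t\ge t_0$ on the maximal interval where $(\delta,r)\in\mathcal D$ and $\varphi^2\mu<1$. Put

$$
\psi=1/\varphi,\qquad \bar\psi=\psi(t_0),\qquad y=\varphi\delta,\qquad \Lambda=\lambda(1+\bar\psi).
$$

Then $(y,\psi,r)\in\mathcal K$, $h_i=\varphi^2\Psi_i$, and $0\le\dot\varphi/\varphi\le\Lambda$.

*Step 1: the barrier.* Since $\dot y=\varphi\dot\delta+(\dot\varphi/\varphi)y$, compactness of $\mathcal K$ gives a constant $A_0$ with

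$$
\dot h_i\le\varphi\,\partial_yh_i\cdot\dot\delta+A_0 .
$$

Take $X$ from Lemma 3 with $A=A_0+1$, and define

$$
s=\dot\delta-\psi X,\qquad U=-\sum_i\log(1-h_i).
$$

By (8), $\dot h_i\le\varphi\,\partial_yh_i\cdot s-1+C(1-h_i)$. Divide by $1-h_i$, sum over $i$, and use $(1-h)^{-1}\ge-\log(1-h)$. This gives

$$
\dot U\le\varphi\,s\cdot\partial_yU-U+C. \tag{12}
$$

*Step 2: the kinetic energy.* We have $|\dot y|\le\varphi|s|+C$, so $|\frac d{dt}(\psi X)|\le C(\psi+|s|)$. Also $\partial_yh_i=\varphi S_i^\top\nabla\Psi(E_i)$. Substituting (10) into (5) therefore yields

$$
\mathcal M\dot s=-k_v\sum_i(\varphi+|W_i|^2)S_i^\top W_i-k_p\,\partial_yU+O(1+|s|^2).
$$

By (6), $S_is=W_i+O(\psi)$, and so $(S_is)\cdot W_i\ge\frac12|W_i|^2-C\psi^2$. Young's inequality and $\psi\le\bar\psi$ give

$$
(\varphi+|W_i|^2)\,(S_is)\cdot W_i\ge\tfrac12\varphi|W_i|^2+\tfrac14|W_i|^4-C\psi .
$$

Moreover, $|s|\le C(\max_i|W_i|+\psi)$ by (6). Hence $K=\frac12s^\top\mathcal Ms$ satisfies

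$$
\dot K+(2\Lambda+1)K\le-c\big(\varphi|s|^2+|s|^4\big)-k_p\,s\cdot\partial_yU+C\big(\psi+|s|+|s|^3\big),
$$

where the quadratic terms were bounded using $|s|^2\le|s|+|s|^3$. Now $C|s|^3\le c|s|^4+C'|s|$, and any fixed multiple of $|s|$ is at most $\frac c2\varphi|s|^2+C''\psi$. Thus

$$
\dot K+(2\Lambda+1)K\le-c\varphi|s|^2-k_p\,s\cdot\partial_yU+C\psi. \tag{13}
$$

*Step 3: the envelope.* Let $\mathrm V=\varphi K+k_pU$. The cross terms in (12) and (13) cancel, leaving

$$
\dot{\mathrm V}\le-\mathrm V+C. \tag{14}
$$

So $s$ is bounded, and each $h_i$ stays a fixed distance below $1$. By Lemma 2(b), the state cannot leave the domain of the closed loop in finite time. This proves global existence and (11).

*Step 4: twists and torques.* Since $\partial_yU$ is now bounded, (13) gives

$$
\frac d{dt}(\varphi^2K)\le\varphi\big(-c|\varphi s|^2+C|\varphi s|+C\big)\le\varphi\,(C-c\,\varphi^2K). \tag{15}
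$$

Hence $\varphi s$ is bounded, and so are $\varphi\dot\delta$ and $\varphi W_i$. The terms $\varphi\nabla\Psi(E_i)$ are bounded by (6). Every term of (10) is therefore bounded, which proves (a).

For (b), repeat the argument from a time at which $\varphi\ge1$, taking $\bar\psi=1$. The constant in (14) is then independent of the initial state. So is the ultimate bound on $\partial_yU$, and (15) completes the proof. ∎

**Remark 2.** Take $\varphi(t)=e^{\lambda t}-1$ and $\hat F_i=0$. The condition $\varphi(0)^2\mu(0)<1$ then holds automatically. One fixed module gives

$$
\sqrt{\Psi(E_i(t))}<\frac1{e^{\lambda t}-1}
$$

for every link of every manipulator in the class, from every admissible initial state. If $\varphi$ instead tends to a finite limit $\varphi_\infty$, the gains are bounded and the ultimate error is at most $1/\varphi_\infty$. The torque bound depends on the manipulator, the motion, the disturbances and the initial state.

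**Remark 3.** The vector $\psi X$ plays the role of the required velocity of VDC. It is a joint velocity, so it respects all joint constraints. It appears only in the proof, and the modules never compute it. Rotor inertias at single-axis joints add a constant positive semidefinite matrix to $\mathcal M$ and a bounded term to (5), so Theorem 2 also holds in their presence.

Since the link targets are overdetermined, it is important that they need not be exactly consistent.

**Corollary 1.** *Let $\varphi(0)>0$. There is $b^*>0$, depending only on the kinematics, $\mathcal Q$ and $\varphi(0)$, with the following property. Suppose that module $i$ is given the reference $\exp(-b_i)T_i^d$, where $b_i(t)$ is $C^1$, $|b_i|\le\min\{b^*,1/\varphi\}$, and $\varphi\dot b_i$ is bounded. Suppose that the errors $\check E_i=E_i\exp b_i$ initially lie in $\mathcal U$ and satisfy $\varphi^2\Psi(\check E_i)<1$. Then Theorem 2(a) holds with $\check E_i$ in place of $E_i$.*

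**Proof.** Adjoin the parameters $\beta_i=\varphi b_i$, which have bounded derivatives, and set $h_i=\psi^{-2}\Psi(E_i\exp(\psi\beta_i))$. Define $\mathcal K$ as before, with the additional conditions $|\beta_i|\le1$ and $\psi|\beta_i|\le b^*$. The function $\sqrt\Psi$ is locally Lipschitz. For small $b^*$, the condition $h_i\le1$ therefore implies $E_i\in\mathcal U$ and $\Psi_i\le C\psi^2$, so $\mathcal K$ is compact.

As $b^*\downarrow0$, these sets decrease to the subset on which $\beta=0$ or $\psi=0$. At $\beta=0$ we have the descent direction used in Lemma 3. At $\psi=0$ we have $h_i=\frac14|S_iy+\beta_i|^2$, and $h_i=1$ implies $\partial_yh_i\cdot(-y)\le-1$. Strict solvability of (8) is an open condition, so Lemma 3 holds for small $b^*$.

The twist error seen by module $i$ is $W_i+O(\psi)$, and $\partial_\delta\Psi(\check E_i)=S_i^\top\nabla\Psi(\check E_i)$. Steps 1–4 now apply unchanged. ∎

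In particular, let $|b_i|\le b$ with $b$ small and $\dot b_i$ bounded, and let $\varphi$ increase to $1/b$. By (2), ultimately $|\log E_i|\le3b+O(b^2)$ for every link. The factor $3$ is independent of $n$, although the permitted range of $b$ depends on the manipulator.

## 4. Adaptive Modular Geometric Control with Bounded Gains

Theorem 2 obtains exact tracking by letting $\varphi$ diverge. We now show that a model, known or learned, makes a finite gain sufficient. Throughout this section $D_i=0$.

The spatial inertia $M_i$ is a linear function of the $4\times4$ pseudo-inertia $L_i$; see [1, 22]. Hence $F_i^d=F_i^d(L_i)$ is linear in $L_i$. Assume that matrices $\bar L_i$ with $0\prec L_i\prec\bar L_i$ are known. Following the desired-compensation approach of [21], set $\hat F_i=F_i^d(\hat L_i)$. Define

$$
\alpha=(1+\varphi)^{-1/2},\qquad \sigma_i=J_i(\delta+\alpha\dot\delta),
$$

with $\delta$ initialized as in Lemma 2(a). The twists $\sigma_i$ are computed by one outward recursion. Let $Z_i$ be the symmetric matrix such that $\operatorname{tr}(LZ_i)=F_i^d(L)\cdot\sigma_i$ for all symmetric $L$.

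The adaptation law is

$$
\frac d{dt}\Big[(\bar L_i-\hat L_i)^{-1}-\hat L_i^{-1}\Big]=-\frac1\gamma Z_i,\qquad
\varphi(t)=\varphi_0(t)+\int_0^t\min\{1,\mu\}\,dt'. \tag{16}
$$

Here $\gamma>0$, $0\prec\hat L_i(0)\prec\bar L_i$, and $\varphi_0$ is a bounded, nondecreasing $C^1$ function satisfying (9). The first equation is the natural adaptation law of [22] with a two-sided barrier. The second is a high-gain tuner in the manner of [23], and it requires the modules to share one scalar.

**Lemma 4.** *In the setting of Theorem 2, suppose that $D_i=0$ and $\dot\varphi\le\lambda$. Let*

$$
\mathrm V_a=2k_v\varphi\sum_i\Psi_i+\delta^\top\mathcal M\dot\delta+\tfrac\alpha2\dot\delta^\top\mathcal M\dot\delta .
$$

*There is a threshold $\varphi^*\ge1$, with the same dependence as the bound in Theorem 2(b), such that the following holds. If $\varphi$ eventually exceeds $\varphi^*$, then for all large $t$,*

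$$
\mathrm V_a\ge c\big(\varphi|\delta|^2+\alpha|\dot\delta|^2\big),\qquad
\dot{\mathrm V}_a\le-|\delta|^2-|\dot\delta|^2+\sum_i(\hat F_i-F_i^d)\cdot\sigma_i. \tag{17}
$$

**Proof.** Write $z=(\delta,\dot\delta)$ and $\kappa_i=(1-h_i)^{-1}$. By Theorem 2(b), eventually $1\le\kappa_i\le C$ and $\varphi|z|\le C$. Equation (5) becomes

$$
\mathcal M\ddot\delta=-\varphi Y+\sum_iJ_i^\top(\hat F_i-F_i^d)+O(|z|),\qquad
Y=\sum_iS_i^\top\big(k_vW_i+k_p\kappa_i\nabla\Psi(E_i)\big).
$$

Using (6) and $\dot\Psi_i=\nabla\Psi(E_i)\cdot W_i$, we find

$$
\varphi\,\delta\cdot Y\ge2k_v\varphi\sum_i\dot\Psi_i+c\varphi|\delta|^2-C|z|^2,\qquad
\dot\delta\cdot Y\ge c|\dot\delta|^2-C|\delta|^2 .
$$

Since $\dot\alpha\le0$ and $\dot\varphi\le\lambda$,

$$
\dot{\mathrm V}_a\le2k_v\varphi\sum_i\dot\Psi_i+(\delta+\alpha\dot\delta)^\top\mathcal M\ddot\delta+C|z|^2 .
$$

For $\varphi\ge1$, the product $\alpha\varphi$ is comparable to $\sqrt\varphi$. Combining these estimates gives

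$$
\dot{\mathrm V}_a\le-(c\varphi-C\sqrt\varphi)|\delta|^2-(c\sqrt\varphi-C)|\dot\delta|^2+\sum_i(\hat F_i-F_i^d)\cdot\sigma_i .
$$

Finally, $\sum_i\Psi_i\ge c|\delta|^2$ and $|\delta^\top\mathcal M\dot\delta|\le\frac\alpha4\dot\delta^\top\mathcal M\dot\delta+C\sqrt\varphi\,|\delta|^2$. Both claims follow when $\varphi^*$ is large enough. ∎

**Theorem 3.** *Let Assumption 1 hold, let $D_i=0$, and let the initial state be as in Theorem 2.*

*(a) Suppose that $\hat F_i=F_i^d$, that $\dot\varphi\le\lambda$, and that $\varphi$ has a finite limit greater than $\varphi^*$. Then all pose and twist errors converge to zero exponentially.*

*(b) Under the adaptive law (16), with arbitrary $k_p,k_v,\gamma>0$, the solution is global and the torques are bounded. The gain $\varphi$ has a finite limit. At all times, $\varphi_0^2\Psi_i<1$ and $0\prec\hat L_i\prec\bar L_i$. Moreover, $E_i\to I$ and $W_i\to0$ for every link, without any excitation condition.*

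**Proof.** In case (a), $\mathrm V_a$ is eventually comparable to $|z|^2$, and (17) gives $\dot{\mathrm V}_a\le-c\mathrm V_a$.

For (b), consider the function

$$
\mathcal B_i(L)=-\log\det L-\log\det(\bar L_i-L)
$$

on the bounded convex set $0\prec L\prec\bar L_i$. It has a positive definite Hessian and diverges at the boundary. Its gradient, which is the bracket in (16), is therefore a diffeomorphism onto the space of symmetric matrices. Thus $\hat L_i$ exists and stays in this set as long as $Z_i$ is locally bounded.

Consequently $\hat F_i$ and $\dot\varphi$ are bounded a priori. The estimates in the proof of Theorem 2 use only these bounds and the monotonicity of $\varphi$, so they apply here. They bound $Z_i$ and give global existence, bounded torques, and $\varphi_0^2\Psi_i\le\varphi^2\Psi_i<1$.

Let $\Delta_i\ge0$ be the Bregman divergence

$$
\Delta_i=\mathcal B_i(L_i)-\mathcal B_i(\hat L_i)-\operatorname{tr}\big(\nabla\mathcal B_i(\hat L_i)(L_i-\hat L_i)\big).
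$$

By (16),

$$
\gamma\dot\Delta_i=-\operatorname{tr}\big((\hat L_i-L_i)Z_i\big)=-(\hat F_i-F_i^d)\cdot\sigma_i .
$$

Suppose that $\varphi\to\infty$. By Lemma 4, $\mathrm V_a+\gamma\sum_i\Delta_i$ is eventually nonnegative and has derivative at most $-|z|^2$. Then $\mu\le C|\delta|^2$ is integrable, and (16) shows that $\varphi$ is bounded. This is a contradiction.

So $\varphi$ has a finite limit, and $\min\{1,\mu\}$ is integrable. It is also uniformly continuous, so Barbalat's lemma gives $\mu\to0$ and hence $\delta\to0$. Since $\ddot\delta$ is bounded by (5), we also have $\dot\delta\to0$. ∎

## 5. Results

This section compares designs by exact analysis on one benchmark. It is a serial chain of $n\ge3$ revolute joints without gravity. All joint axes and link frames are centered at the origin, and every link has the target $T_i^d=I$. The attitudes are $R_i=R_{i-1}e^{\theta_i\hat a_i}$, with unit axes

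$$
a_1=(1,0,0),\qquad a_2=(0,1,0),\qquad
a_3=\dots=a_n\ \propto\ \big(\cos\tfrac\varepsilon2,\ \cos\tfrac\varepsilon2,\ \sin\tfrac\varepsilon2\big),
$$

where $\varepsilon>0$ is small. Multiplying quaternions shows that $e^{\varepsilon\hat a_1}e^{\varepsilon\hat a_2}=e^{\vartheta\hat a_3}$ with $0<\vartheta\le2\varepsilon$. Consider the configuration

$$
\theta^*=(\varepsilon,\varepsilon,-\vartheta,0,\dots,0).
$$

There, links 1 and 2 have attitude errors $\varepsilon$ and $\vartheta$, and all other links are exactly on target. The first three joint axes at $\theta^*$ are $a_1$, $(0,\cos\varepsilon,\sin\varepsilon)$ and $a_3$. Their determinant is a nonzero multiple of $\sin(\varepsilon/2)$, so they are linearly independent.

If link 3 is welded to the ground, $(\varepsilon,\varepsilon,-\vartheta)$ becomes an isolated assembly mode of the resulting loop. The restriction to trees in Theorems 1–3 therefore cannot simply be dropped.

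### 5.1. Performance Comparison

A *link module* is a finite-dimensional controller that computes $F_i$ from the pose and twist of link $i$. It may be dynamic and time-varying. We assume that it is locally Lipschitz and has a fixed initial state. For a link pinned at the origin, with body angular velocity $\omega$, put $x=|\log R|+|\omega|$.

**Definition 2.** A link module is *bounded* if there are $\rho_0,B>0$ such that, along every motion with $x\le\rho_0$, its state has no finite escape time and $|F_i|\le B$.

It is *robustly stabilizing* if for every $\rho>0$ there is $d_0>0$ with the following property. The controlled link, mounted alone on a ball joint and started at rest on target, keeps $x\le\rho$ under every continuous disturbance moment of norm at most $d_0$.

**Theorem 4.** *Fix a link and a bounded, robustly stabilizing module for it. For every sufficiently small $\varepsilon>0$ and all sufficiently large $n$, the benchmark chain built from $n$ copies, controlled through (4) and released at rest from $\theta^*$, satisfies*

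$$
|\theta_1(t)-\varepsilon|\le\varepsilon/2\qquad\text{for all }t\ge0 .
$$

*It therefore does not converge to the target, although every link keeps $x\le3\varepsilon$.*

**Proof.** Let $3\varepsilon\le\rho_0$. We construct a solution with $\theta_4=\dots=\theta_n=0$. By uniqueness, it is the closed-loop solution. On it, links $3,\dots,n$ share one attitude $R$, one angular velocity $\omega$ and one controller state.

Because the first three axes are independent, $R$ is a local coordinate for $(\theta_1,\theta_2,\theta_3)$ near $\theta^*$. For $j=1,2$ we may thus write $\omega_j=N_j(R)\omega$. Here $N_ja_3=0$, since a spin about $a_3$ changes only $\theta_3$.

Let $x$ refer to the common motion $(R,\omega)$. Choose $\rho\le\varepsilon$, independently of $n$, so small that the coordinate is valid for $x\le\rho$. We also require that $x\le\rho$ implies $|\theta_1-\varepsilon|\le\varepsilon/2$ and $|\log R_j|+|\omega_j|\le3\varepsilon$ for $j=1,2$.

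Let $\mathbb I$ be the rotational inertia of a link, and let $m_j$ be the moment commanded by module $j$. Put

$$
d_j=\mathbb I\dot\omega_j+\omega_j\times\mathbb I\omega_j-m_j,\qquad d=d_3=\dots=d_n .
$$

D'Alembert's equations for the first three joints are

$$
(n-2)\,d+N_1^\top d_1+N_2^\top d_2=0. \tag{18}
$$

The coefficient of $\dot\omega$ in (18) is positive definite, so this equation determines a motion. Multiplying it by $a_3^\top$ gives $a_3\cdot d=0$, which is the equation of each remaining joint. The motion therefore solves the full system.

While $x\le\rho$, all commanded moments are bounded by $B$. Hence $|\dot\omega|\le C(1+|d|)$ and $|d_1|+|d_2|\le C(1+|d|)$, with $C$ independent of $n$. By (18),

$$
|d|\le\frac{C}{n-2-C}
$$

for large $n$. By the definition of $d$, the pair $(R,\omega)$ is the motion of a single controlled link on a ball joint under the disturbance $d$, started at rest on target. For large $n$, robust stabilization gives $x\le\rho/2$. Thus $x$ never reaches $\rho$. ∎

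**Remark 4 (the controller of [1]).** Consider the nominal controller of [1] in the form simulated there. It has equal diagonal gains on all links, a scalar rotational gain $\Gamma$, and no joint dynamics. It is a smooth static link module and is therefore bounded. Let $K_v$ denote its rotational damping gain. On a ball joint, with $\eta=\log R$ and $s=-\Gamma\eta-\omega$, its linearization is

$$
\mathbb I\dot s=-K_vs,\qquad \dot\eta=-\Gamma\eta-s .
$$

This system is Hurwitz. An exponentially stable equilibrium of a smooth system responds to small bounded disturbances with small deviations [24, Lemma 9.2], so Theorem 4 applies. The exponential estimate of [1, Theorem 2] thus cannot hold for this controller on any neighborhood whose size is independent of the chain. Local stability of a particular manipulator is not excluded.

The step that fails is the assumption in [1] that adjacent required twists differ by a multiple of the joint screw. At $\theta^*$, the required angular velocities of links 2 and 1 differ by $-\Gamma(\vartheta a_3-\varepsilon a_1)$ in the inertial frame. This is not parallel to the second joint axis, because the three axes are independent.

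**Remark 5 (the role of the gain).** With constant $\varphi$ and $\hat F_i=F_i^d=0$, the module (10) is also smooth and static near the target, and it has a Hurwitz linearization. It is trapped as well. The threshold $\varphi^*$ in Theorem 3(a) must therefore depend on the manipulator. Theorem 2 avoids the trap by letting $\varphi$ diverge, and Theorem 3(b) avoids it by tuning $\varphi$ online.

**Remark 6 (joint-space control).** Repeat the joint triple $(a_1,a_2,a_3)$ many times, giving each triple the initial error $(\varepsilon,\varepsilon,-\vartheta)$. Every link then starts within the angle $2\varepsilon$ of its target. Suppose that the joint errors decay along a straight line. This happens for computed torque with scalar gains started at rest, and on the sliding surface of [2] with equal joint gains. At the halfway point, link $3k$ has attitude $Q^k$, where

$$
Q=e^{\varepsilon\hat a_1/2}\,e^{\varepsilon\hat a_2/2}\,e^{-\vartheta\hat a_3/2}.
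$$

The product of the first two factors has axis $(\cos\frac\varepsilon4,\cos\frac\varepsilon4,\sin\frac\varepsilon4)$, which is not parallel to $a_3$. So $Q\ne I$, and on a long enough chain some link is rotated by at least $\pi/2$. In contrast, Theorem 2 with a suitable $\varphi(0)$ keeps $\mu(t)$ below any prescribed number greater than $\mu(0)$.

### 5.2. Quantitative Analysis

Theorem 4 concerns identical modules. One might try to retain the summation principle by weighting the links differently. The next result shows how unequal the weights must be. For a serial chain and weights $w_i>0$, let $P=\sum_iw_i\Psi_i$.

**Theorem 5.** *For each $\bar\mu>0$ there are $\varrho_1,\varrho_2\in(0,1)$, independent of $n$, with the following properties.*

*(a) If $w_{i+1}\le\varrho_1w_i$ for all $i$, then $P$ has no critical point with $0<\mu\le\bar\mu$, for any serial chain and any target.*

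*(b) Suppose that $P$ has no local minimum with $0<\mu\le\bar\mu$, for any serial chain of $n$ revolute and prismatic joints and any target. Then $w_j\le\varrho_2^{\,j-2}\sum_iw_i$ for all $j$.*

**Proof.** (a) Choose $i$ maximizing $2^{-i}\Psi_i$. Then $\Psi_{i-1}\le\Psi_i/2$, and $\Psi_k\le2^{k-i}\Psi_i$ for $k>i$. Differentiate $P$ by scaling $\delta_i$. We use Lemma 1(b) for link $i$. For the later links we use $|\zeta_i|\le C\sqrt{\Psi_i}$ from Lemma 1(c), together with $|\nabla\Psi|\le C\sqrt\Psi$ on $\{\Psi\le\bar\mu\}$. The derivative is

$$
\sum_{k\ge i}w_k\nabla\Psi(E_k)\cdot\zeta_i
\ge w_i\Psi_i\Big[\frac1{2(1+\bar\mu)}-C\sum_{l\ge1}(\sqrt2\,\varrho_1)^l\Big].
$$

Here $C$ depends only on $\bar\mu$, so the bracket is positive for small $\varrho_1$.

(b) On the benchmark chain, write $\Psi(R)$ for $\Psi(R,0)$, and define

$$
\chi(\theta_1,\theta_2)=\min_\theta\Psi(R_2e^{\theta\hat a_3})=\tan^2\big(\tfrac12\angle(a_3,R_2a_3)\big)\le\Psi(R_2).
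$$

Since the three axes are independent, $\chi$ has an isolated zero at $(\varepsilon,\varepsilon)$. Fix a small $\varepsilon$ and a small closed disc $\Omega$ centered at this point. We can arrange that $0<\Psi(R_1)\le\bar\mu$ and $\Psi(R_2)\le\bar\mu$ on $\Omega$, and that $\chi\ge c_0>0$ on $\partial\Omega$. These choices depend only on $\bar\mu$.

For $j\le n-2$, mount a benchmark chain with $n-j+1$ links on $j-1$ prismatic joints, and let all targets equal $I$. Fix $(\theta_1,\theta_2)\in\Omega$ and minimize $P$ over all other joint variables. Zero translation is optimal by (1), and the spins of the last links can be chosen independently. The minimum is

$$
w_j\Psi(R_1)+w_{j+1}\Psi(R_2)+\Sigma_{j+2}\,\chi,\qquad \Sigma_j:=\sum_{k\ge j}w_k .
$$

This is at most $\bar\mu(w_j+w_{j+1})$ at the center of $\Omega$, and at least $c_0\Sigma_{j+2}$ on $\partial\Omega$. If the second bound exceeded the first, the minimum over $\Omega$ would be attained in the interior. That would give a local minimum of $P$ with $0<\mu\le\bar\mu$.

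Hence $c_0\Sigma_{j+2}\le\bar\mu(\Sigma_j-\Sigma_{j+2})$. Equivalently, $\Sigma_{j+2}\le\varrho_2^2\,\Sigma_j$ with $\varrho_2^2=\bar\mu/(\bar\mu+c_0)$. Iterating gives $w_j\le\Sigma_j\le\varrho_2^{\,j-2}\Sigma_1$. ∎

## 6. Conclusion

The goal proposed in [1], to control a manipulator through pose controllers attached to its links, is attainable for fully actuated trees without joint limits. It cannot be attained on all chains by identical bounded modules that robustly stabilize a single link, and a weighted sum of the link errors requires exponentially unequal weights. The maximum of the errors (1), by contrast, has no spurious critical point on the domain of the logarithm. Identical barrier modules exploit this fact to enforce an envelope that is independent of the size, geometry and inertia of the robot.

Two questions remain open. The torque bound and the tolerance $b^*$ were obtained by compactness, and their dependence on the manipulator has not been quantified. The adaptive controller uses an outward recursion and a shared gain, and we do not know whether both can be removed.

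## References

[1] M. Hejrati, A. H. Barjini, G. Alcan, J. Mattila, Adaptive modular geometric control of robotic manipulators, arXiv:2603.03965 (2026).

[2] J.-J. E. Slotine, W. Li, On the adaptive control of robot manipulators, Int. J. Robot. Res. 6 (1987) 49–59.

[3] F. Bullo, R. M. Murray, Proportional derivative (PD) control on the Euclidean group, Technical Report 95-010, California Institute of Technology, 1995.

[4] J. Seo, N. P. S. Prakash, A. Rose, J. Choi, R. Horowitz, Geometric impedance control on SE(3) for robotic manipulators, IFAC-PapersOnLine 56 (2023) 276–283.

[5] W.-H. Zhu, Virtual Decomposition Control: Toward Hyper Degrees of Freedom Robots, Springer, 2010.

[6] J.-P. Humaloja, J. Koivumäki, L. Paunonen, J. Mattila, Decentralized observer design for virtual decomposition control, IEEE Trans. Autom. Control 67 (2022) 2529–2536.

[7] M. C. Nah, J. Lachner, N. Hogan, Modular robot control with motor primitives, arXiv:2505.10694 (2025).

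[8] J. Lane, N. P. Hyun, Graph-based dynamics and network control of a single articulated robotic system, arXiv:2503.01101 (2025).

[9] S. Yaqubi, J. Mattila, Modular Lie algebraic PDE control of multibody flexible manipulators, arXiv:2605.06709 (2026).

[10] A. Ilchmann, E. P. Ryan, C. J. Sangwin, Tracking with prescribed transient behaviour, ESAIM Control Optim. Calc. Var. 7 (2002) 471–493.

[11] C. P. Bechlioulis, G. A. Rovithakis, Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance, IEEE Trans. Autom. Control 53 (2008) 2090–2099.

[12] K. P. Tee, S. S. Ge, E. H. Tay, Barrier Lyapunov functions for the control of output-constrained nonlinear systems, Automatica 45 (2009) 918–927.

[13] J. G. Lee, S. Trenn, Asymptotic tracking via funnel control, in: Proc. IEEE Conference on Decision and Control, 2019.

[14] C. K. Verginis, A. Nikou, D. V. Dimarogonas, Robust formation control in SE(3) for tree-graph structures with prescribed transient and steady state performance, arXiv:1803.07513 (2018).

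[15] F. Mehdifar, L. Lindemann, C. P. Bechlioulis, D. V. Dimarogonas, Low-complexity control for a class of uncertain MIMO nonlinear systems under generalized time-varying output constraints, arXiv:2401.03997 (2024).

[16] F. Mehdifar, C. P. Bechlioulis, D. V. Dimarogonas, Robust closed-form control for MIMO nonlinear systems under generalized conflicting time-varying hard and soft constraints, arXiv:2510.11393 (2025).

[17] S. N. Dashkovskiy, B. S. Rüffer, F. R. Wirth, Small gain theorems for large scale systems and construction of ISS Lyapunov functions, SIAM J. Control Optim. 48 (2010) 4089–4118.

[18] P. Tsiotras, Stabilization and optimality results for the attitude control problem, J. Guid. Control Dyn. 19 (1996) 772–779.

[19] J. M. Selig, Geometric Fundamentals of Robotics, 2nd ed., Springer, 2005.

[20] M. Žefran, V. Kumar, C. Croke, Choice of Riemannian metrics for rigid body kinematics, in: Proc. ASME Design Engineering Technical Conferences, 1996.

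[21] N. Sadegh, R. Horowitz, Stability and robustness analysis of a class of adaptive controllers for robotic manipulators, Int. J. Robot. Res. 9 (1990) 74–92.

[22] T. Lee, J. Kwon, F. C. Park, A natural adaptive control law for robot manipulators, in: Proc. IEEE/RSJ International Conference on Intelligent Robots and Systems, 2018.

[23] J. C. Willems, C. I. Byrnes, Global adaptive stabilization in the absence of information on the sign of the high frequency gain, in: Analysis and Optimization of Systems, Springer, 1984.

[24] H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.
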